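\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\jj}{\mathbf{j}}

\begin{document}
\begin{center}
{\bf Optimal rates for fractional diffusion processes\\ with random effects and an unknown drift}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider $N$ independent solutions of $dX=(a(X)+\phi b(t))dt+\sigma(t)dW^H$ on $[0,T]$, with $H>1/2$, in the setting of El Omari, El Maroufy and Fuchs: $|b|/\sigma$ is bounded above and below, and the unknown drift $a$ is restricted by a moment bound on $\int a^2(X)/\sigma^2$. For Nikol'ski smoothness $\beta>1/6$, we determine up to constants the minimax $L^2$-risk for the density of $\phi$, in the worst case over the known coefficients $b$ and $\sigma$. For a fixed moment bound, the rate $N^{-2\beta/(2\beta+1)}$ is attainable in this worst case exactly when $T^{2\beta+1}\gtrsim N^{\max\{2\beta+2,\,1/(1-H)\}}$. The exponent $2\beta+2$ comes from an example. With a suitable smooth $b=\sigma$ and a large mean of $\phi$, an autonomous scalar drift can record the past of the noise and imitate any bounded non-anticipative control. This fails for $H=1/2$.
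\end{abstract}

\section{Introduction}\label{S1}

Repeated measurements on a population often show both long memory within each subject and variability between subjects. Stochastic differential equations with random effects, driven by fractional Brownian motion (fBm), account for both features. Recall that a normalized fBm with Hurst index $H$ is the centered Gaussian process with
$$\E\,W^H_sW^H_t=\tfrac12\left(s^{2H}+t^{2H}-|t-s|^{2H}\right).$$
The random effects are not observed. Estimating their density therefore requires both many subjects and a long observation time, and one would like to know how long.

For Brownian noise, kernel and deconvolution estimators were studied by Comte, Genon-Catalot and Samson \cite{CGS}; see \cite{Del} for a survey. El Omari, El Maroufy and Fuchs \cite{EEF} treated $N$ independent copies of
$$dX(t)=\left(a(X(t))+\phi b(t)\right)dt+\sigma(t)dW^H(t),\qquad t\le T,\quad H>1/2,$$
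and allowed the function $a$ to be unknown. Their bound depends on $a$, $b$ and $\sigma$ only through bounds on $|b|/\sigma$ and on the second moment of the energy $\int_0^Ta^2(X)/\sigma^2\,dt$. For densities of smoothness $\beta$, they state that the direct-observation rate $N^{-2\beta/(2\beta+1)}$ holds once $T\ge N^{(2\beta+3)/(2\beta+1)}$. Later work considers mixed fBm \cite{Rao} and, for a known drift, Bernstein estimators \cite{CFS}.

The purpose of this paper is to find the best bound that these assumptions allow. For $\beta>1/6$, Theorem \ref{T:rate} gives the minimax risk, in the worst case over $b$ and $\sigma$, as a function of $N$, $T$ and the energy bound. When the energy bound is fixed, the direct-observation rate is attainable in this worst case if and only if
\begin{equation}\label{threshold}
T\gtrsim N^{\max\{2\beta+2,\;1/(1-H)\}/(2\beta+1)} .
\end{equation}
So for $H\le(2\beta+1)/(2\beta+2)$ the number $2\beta+3$ can be lowered to $2\beta+2$, and no further. For $H>(2\beta+2)/(2\beta+3)$ the horizon stated in \cite{EEF} is too short for every estimator. The exponent $2\beta+2$ is also necessary for one fixed smooth function $b=\sigma$ on $\R_+$ (Theorem \ref{T:fixed}). This function varies over many scales, and the least favourable densities lie far from the origin. We do not claim that $2\beta+2$ is necessary for constant coefficients.

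The term $1/(1-H)$ in \eqref{threshold} is the familiar effect of a small Gaussian measurement error \cite{Fan91,Fan92}; an analogue for binomial mixtures is studied in \cite{LK}. The term $2\beta+2$ is what one would expect if the random effects could be displaced arbitrarily by about $T^{-1/2}$. For the pointwise risk, perturbations of that kind were analysed by Chao and Dobriban \cite{CD}. Their lower bound does not apply here, because whole trajectories are observed and the drift sees only the current state, not $\phi$.

Our main step shows that, for a suitable $\sigma$, this restriction on the drift costs nothing. When $H>1/2$, a drift $a(X(t))$ can write the past of the noise into the digits of $X(t)$ at negligible energy, and then read it back (Theorem \ref{T:imitate}). To our knowledge, this result and the lower bound it yields are new. Quantizing a scalar state in order to transmit information goes back to Witsenhausen \cite{Wit}, and storing symbols in the digits of a continuous dynamical system is the device of Moore \cite{Moo}. The control that we imitate is obtained by driving two filters with the same innovation, as in couplings based on stochastic localization \cite{EMZ}.

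Section \ref{S2} fixes the model and notation. Section \ref{S3} contains the main results: the upper bound in Subsection \ref{S31}, the construction of the drift in Subsection \ref{S32}, and the lower bounds in Subsection \ref{S33}. Section \ref{S4} gives examples, including the failure of the construction for Brownian noise. Section \ref{S5} contains concluding remarks, and three auxiliary lemmas are proved in the appendix.

\section{Model and notation}\label{S2}

Let $W^1,\dots,W^N$ be independent normalized fBms with a known index $H\in(1/2,1)$. Let $\phi_1,\dots,\phi_N$ be i.i.d.\ with density $f$, independent of the $W^i$. We observe on $[0,T]$ the solutions of
\begin{equation}\label{model}
dX^i(t)=\left(a(X^i(t))+\phi_ib(t)\right)dt+\sigma(t)dW^i(t),\qquad X^i(0)=0 .
\end{equation}
The drift $a$ is an unknown Lipschitz function, with no bound on its Lipschitz constant. The pair $(b,\sigma)$, called the \emph{design}, is known and piecewise $C^1$, and $\sigma$ is positive and bounded away from zero on bounded intervals. Equation \eqref{model} is then uniquely solvable path by path. The assumptions of \cite{EEF} are:
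\begin{itemize}
\item[\textbf{A}$_1$:] $c_0^2\le b^2(t)/\sigma^2(t)\le c_1^2$ for all $t$.
\item[\textbf{A}$_2$:] $\displaystyle\E\Big(\int_0^T a^2(X^1(t))/\sigma^2(t)\,dt\Big)^2\le M$.
\end{itemize}
After rescaling $b$ and $\phi$, we may take $0<c_0\le1\le c_1$. We refer throughout to the arXiv version of \cite{EEF}. There the square on $a$ is missing from the statement of \textbf{A}$_2$, but it is present in the proof and in the example.

We write $\norm{\cdot}$ for the $L^2$-norm with respect to Lebesgue measure, and $f^*(\omega)=\int e^{i\omega x}f(x)dx$. Let $l$ be the largest integer below $\beta>0$. The Nikol'ski class $\mathcal N(\beta,L)$ is defined by $\norm{f^{(l)}(\cdot+t)-f^{(l)}}\le L|t|^{\beta-l}$ for all $t$. Plancherel's identity gives
\begin{align}
f\in\mathcal N(\beta,L)&\ \Longrightarrow\ \int_{R\le|\omega|\le2R}|f^*|^2\lesssim R^{-2\beta}\quad(R>0),\label{N1}\\
\int|\omega|^{2\beta}|f^*|^2\le L^2&\ \Longrightarrow\ f\in\mathcal N(\beta,L).\label{N2}
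\end{align}
The constants in $\lesssim$ and $\asymp$ depend only on $\beta,L,H,c_0,c_1$, unless stated otherwise. Define
$$\Rc_{b,\sigma}(N,T,M)=\inf_{\widehat f}\ \sup_{(f,a)}\E\|\widehat f-f\|^2,\qquad \Rc(N,T,M)=\sup_{b,\sigma}\Rc_{b,\sigma}(N,T,M).$$
The first supremum is over densities $f\in\mathcal N(\beta,L)$ and drifts $a$ satisfying \textbf{A}$_2$. The second is over designs satisfying \textbf{A}$_1$. The estimator may depend on the design. Note that $\Rc_{b,\sigma}$ is nonincreasing in $N$ and in $T$.

For $N\ge1$, $T\ge1$ and $0<M\le T^2$, put
$$\varepsilon=T^{H-1},\quad \eta=(M/T^2)^{1/4},\quad h_1=N^{-1/(2\beta+1)},\quad h_2=\eta^{1/(\beta+1)},\quad h_0=h_1\vee h_2,$$
$$\rho(x)=\max\Big\{x,\ \varepsilon\big/\sqrt{\log(e+\varepsilon/x)}\Big\}.$$

We use the fundamental martingale of fBm \cite{NVV}. For a suitable constant $C_H$, let
$$k_H(t,s)=C_H\left(s(t-s)\right)^{\frac12-H},\qquad K_H(t,s)=H(2H-1)\int_s^tr^{H-\frac12}(r-s)^{H-\frac32}dr .$$
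Then $\widetilde W_t=\int_0^tk_H(t,s)dW_s$ is a continuous Gaussian martingale with variance
$$w_t=\int_0^tk_H(t,s)ds=C_H't^{2-2H},$$
and $W_t=\int_0^tK_H(t,s)d\widetilde W_s$. The last integral is a pathwise one, since $K_H(t,\cdot)$ has bounded variation. For $q\in L^2(dw)$, Fubini's theorem gives
\begin{equation}\label{Pi}
\int_0^tK_H(t,s)q_s\,dw_s=\int_0^t(\Pi q)_r\,dr,\qquad (\Pi q)_r=\int_0^1q_{rx}\,\nu(dx),
\end{equation}
where $\nu$ is the Beta$(2-2H,H-\frac12)$ distribution. The paths \eqref{Pi} form the Cameron--Martin space of $W$ on $[0,T]$. For $u=\Pi q$ we write $\norm u_\Hc=\norm q_{L^2(dw)}$. We also have $\int_0^tq\,dw=\int_0^tk_H(t,s)u_sds$, so $q$ can be chosen progressively measurable when $u$ is.

\section{Main results}\label{S3}

\subsection{Deconvolution kernel estimators}\label{S31}

As in \cite{EEF}, let $U=\int_0^Tb^2/\sigma^2\,dt$ and $\widehat\phi_i=U^{-1}\int_0^T(b/\sigma^2)\,dX^i$. Then $\widehat\phi_i=\phi_i+G_i+R_i$, where
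$$G_i=\frac1U\int_0^T\frac b\sigma\,dW^i,\qquad R_i=\frac1U\int_0^T\frac{a(X^i)\,b}{\sigma^2}\,dt .$$
The variable $G_i$ is centered Gaussian and independent of $\phi_i$, with a known variance $\varsigma^2$. The covariance kernel $H(2H-1)|t-s|^{2H-2}$ is positive, so $\varsigma\le c_1c_0^{-2}\varepsilon$. By the Cauchy--Schwarz inequality, $\E R_i^4\le\eta^4/c_0^4$. We use the standard deconvolution estimator
$$\widehat f_h(x)=\frac1{2\pi N}\sum_{j=1}^N\int_{-1/h}^{1/h}\exp\Big(i\omega(\widehat\phi_j-x)+\frac{\varsigma^2\omega^2}2\Big)d\omega .$$

\begin{proposition}\label{P:upper}
Let $\beta>1/6$ and $f\in\mathcal N(\beta,L)$, and assume \textbf{A}$_1$ and \textbf{A}$_2$. Then
\begin{equation}\label{upper}
\E\|\widehat f_h-f\|^2\lesssim h^{2\beta}+e^{\varsigma^2/h^2}\Big(\frac1{Nh}+\frac{\eta^2}{h^2}\Big).
\end{equation}
For $h=\sqrt2\,c_1c_0^{-2}\rho(h_0)$, the right-hand side is $\lesssim\rho(h_0)^{2\beta}$.
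\end{proposition}

\begin{proof}
By \eqref{N1} and H\"older's inequality, the integral of $|f^*|^{3/2}$ over $R\le|\omega|\le2R$ is $\lesssim R^{1/4-3\beta/2}$. Since $|f^*|\le1$ and $\beta>1/6$, the Hausdorff--Young inequality gives $\norm f_3\lesssim1$. The density $p$ of $\phi_1+G_1$ therefore satisfies $\norm p_3\lesssim1$.

Let $\norm\psi=1$, with $\psi^*$ supported in $[-1/h,1/h]$, and let $\mathcal M$ be the uncentered Hardy--Littlewood maximal operator. We have $|\psi(x+r)-\psi(x)|\le|r|\,\mathcal M\psi'(x)$, a device familiar from \cite{CDL}. Two applications of H\"older's inequality and the $L^2$ maximal inequality give
$$\big|\E\psi(\widehat\phi_1)-\E\psi(\phi_1+G_1)\big|\le(\E R_1^4)^{1/4}\norm{\mathcal M\psi'}\norm p_3^{3/4}\lesssim\eta/h .$$
By duality,
$$\int_{-1/h}^{1/h}\big|\E e^{i\omega\widehat\phi_1}-f^*(\omega)e^{-\varsigma^2\omega^2/2}\big|^2d\omega\lesssim\eta^2/h^2 .$$
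Together with \eqref{N1}, this bounds the squared bias by a multiple of $h^{2\beta}+e^{\varsigma^2/h^2}\eta^2/h^2$. The integrated variance is at most $e^{\varsigma^2/h^2}/(\pi Nh)$. This proves \eqref{upper}.

For the stated $h$, put $y=\varepsilon/h_0$. As $h\ge h_0$, the bracket in \eqref{upper} is at most $2h^{2\beta}h_0/h$. Moreover
$$e^{\varsigma^2/h^2}\,\frac{h_0}h\le\sqrt{e+y}\,\min\Big\{1,\frac{\sqrt{\log(e+y)}}y\Big\}\lesssim1 .\qedhere$$
\end{proof}

\subsection{Drifts that imitate a control}\label{S32}

We now take $b=\sigma$ and $\phi=\mu+\theta$, with $\mu$ a constant. Writing $Y_t=\theta t+W_t$, the equation of one subject becomes
\begin{equation}\label{one}
dX_t=a(X_t)\,dt+\sigma(t)\left(\mu\,dt+dY_t\right),\qquad X_0=0 .
\end{equation}
Fix $0\le T_0<T$. A \emph{control} is a process on $[0,T]$ that is bounded by a constant, vanishes on $[0,T_0]$, and is progressively measurable for the filtration generated by the increments of $Y$ after $T_0$. The case $T_0>0$ is needed only for Theorem \ref{T:fixed}.

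\begin{theorem}\label{T:imitate}
Let $H\in(1/2,1)$. Let $\theta$ be independent of $W$, with $\E e^{c\theta^2}<\infty$ for some $c>0$. If $T_0>0$, let a smooth positive function $\sigma$ be given on $[0,T_0]$.

For every control $u$ and every $\gamma>0$, there exist $\mu>0$, a smooth positive extension of $\sigma$ to $[0,T]$, and compactly supported Lipschitz functions $a_0,a_1$ such that the corresponding solutions $X^{(0)},X^{(1)}$ of \eqref{one} satisfy
\begin{equation}\label{im1}
\E\big\|a_0(X^{(0)})/\sigma\big\|^4\le\gamma,\qquad\E\big\|a_1(X^{(1)})/\sigma-u\big\|^4\le\gamma .
\end{equation}
If $u=\Pi q$ for a control $q$, one can also require that $v=(a_1-a_0)(X^{(1)})/\sigma$ satisfies $\norm v_\Hc<\infty$ a.s.\ and
\begin{equation}\label{im2}
\E\left(1\wedge\norm{v-u}_\Hc\right)\le\gamma .
\end{equation}
\end{theorem}

The construction divides time into stages. In each stage $X$ runs along a track whose address encodes the earlier increments of $Y$, and the drift on that track applies the corresponding control. At the end of the stage, a sawtooth drift sorts $X$ onto one of many much shorter tracks, and $\sigma$ shrinks accordingly. Sorting takes a time of about $1/\lambda$, at a speed of about $\mu$ relative to $\sigma$. Its energy is small if $\mu^2\ll\lambda$, and it dominates the noise if $\lambda^{1-H}\ll\mu$. These two conditions are compatible because $H>1/2$.

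\begin{proof}
\emph{Step 1: reduction to elementary controls.}
Let $\Delta=(T-T_0)/n$, $t_k=T_0+k\Delta$ and $y_k=Y_{t_k}-Y_{t_{k-1}}$. It is enough to treat controls of the form
\begin{equation}\label{elem}
u_t=\sum_{k=0}^{n-1}F_k(y_1,\dots,y_k)\,\chi(t-t_k),
\end{equation}
with $F_k$ bounded and Lipschitz and $\chi\in C_c^\infty(0,\Delta)$, and to prove \eqref{im1} and \eqref{im2} for them.

To see this, first replace $u$ by its average over a short past time window. If $u=\Pi q$, average $q$ instead. The error tends to zero boundedly and almost everywhere, and in the second case also in $\norm\cdot_\Hc$. So we may assume that $u$ is Lipschitz in time, with a deterministic constant. Then make three successive approximations.
\begin{itemize}
\item[(a)] Freeze $u$ at the left endpoints of a fine dyadic partition of $[T_0,T]$.
\item[(b)] Approximate each of the finitely many frozen values in probability by a Lipschitz function, with the same bound, of the earlier increments of $Y$ on a finer dyadic partition. This is possible by martingale convergence.
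\item[(c)] On each interval of the finer partition, multiply by a smooth cutoff with values in $[0,1]$ and total variation $2$.
\end{itemize}
In each of these limits, with the earlier choices fixed, the supremum norm and the total variation stay bounded, and the $L^2$-error tends to zero in probability. By Lemma \ref{L:interp}, the $\Hc$-error does too.

\medskip\noindent\emph{Step 2: the coefficients.}
Fix $p>2$ and $H'\in(1/2,H)$ with $p(1-H')<1$. We let $\mu\to\infty$. In this proof, $O(\cdot)$ and $o(\cdot)$ are deterministic and may depend on all the fixed data. Put
$$\lambda=\mu^p,\quad\ell=\log\mu,\quad\sigma_0=\lambda,\quad\sigma_{k+1}=\frac{\sigma_k}{\mu^3\lambda\ell^2},\quad d_k=\frac{\sigma_k}{\mu\lambda},\quad m=\lceil\mu^2\lambda\Delta\rceil .$$
Both $\mu^2/\lambda$ and $\lambda^{1-H'}/\mu$ are negative powers of $\mu$.

Let $r_1=\ell^2$, $r_2=r_1+7/200$, $r_3=r_2+\log(\mu\lambda)$ and $\delta=r_3/\lambda$. Define
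$$g(r)=\ell^{-2}\ \text{on }[0,r_1),\qquad g(r)=100\ \text{on }[r_1,r_2),\qquad g(r)=\ell^{-2}e^{-(r-r_2)}\ \text{on }[r_2,r_3].$$
For $0\le k<n$, put $t_k'=t_{k+1}-\delta$ and
$$\sigma=\sigma_k\ \text{on }(t_k,t_k'),\qquad\sigma(t_k'+r/\lambda)=\mu^{-2}\sigma_k\,g(r)\quad(0\le r\le r_3).$$
This function is smoothed in Step 6.

For words $\jj=(j_1,\dots,j_k)\in\{0,\dots,m-1\}^k$ of length $|\jj|=k$, define origins and tracks by
$$z_\emptyset=\mu\ell,\qquad z_{\jj j}=z_\jj+4jd_k,\qquad I_\jj=[z_\jj,\,z_\jj+4md_k].$$
The track $I_\jj$ has length at least $4\mu\Delta\sigma_k$. Its subtracks $I_{\jj j}$ have length $4md_{k+1}\le d_k/\mu$ for large $\mu$. So the tracks are nested, and tracks of the same level are disjoint. Decode the words recursively by
\begin{equation}\label{decode}
F_\jj=F_k(\widehat y_1,\dots,\widehat y_k),\qquad\widehat y_i=\frac{4j_i}{\mu\lambda}-\mu\Delta-F_{(j_1,\dots,j_{i-1})}\int\chi .
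\end{equation}

Let $\alpha$ be the $4$-periodic function equal to $-x$ on $[-1,1]$ and to $x-2$ on $[1,3]$. Let $\alpha_\mu$ be the continuous $4$-periodic function that vanishes on $[0,1/\mu]$, is affine on $[1/\mu,2/\mu]$, and equals $\alpha$ on $[2/\mu,4]$. Set
$$a_0(x)=\sum_{k<n}\sum_{|\jj|=k}\lambda d_k\,\alpha_\mu\Big(\frac{x-z_\jj}{d_k}\Big)1_{I_\jj}(x),\qquad
\bar a(x)=\sum_{k<n}\sum_{|\jj|=k}\sigma_kF_\jj\,\chi\Big(\frac{x-z_\jj}{\mu\sigma_k}\Big),$$
and $a_1=a_0+\bar a$. The terms indexed by $\jj$ are supported in $I_\jj$. All three functions are Lipschitz, and the Lipschitz constant of $\bar a$ is $O(1/\mu)$.

Neither $\sigma$ nor $a_0$ depends on the $F_k$, and taking $F_k=0$ gives $a_1=a_0$. It therefore suffices to study $X=X^{(1)}$.

\medskip\noindent\emph{Step 3: the exceptional events.}
Let $E$ be the event that the $H'$-H\"older seminorm of $Y$ on $[0,T]$ exceeds $\ell$. By Fernique's theorem, $\Pb(E)=O(e^{-c\ell^2})$ for some $c>0$.

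For each $k$, let $\bar Y_r=(\lambda/\mu)(Y_{t_k'+r/\lambda}-Y_{t_k'})$. Outside $E$,
\begin{equation}\label{noise}
\sup_{r\le r_3}|\bar Y_r|\le\ell\,r_3\,\lambda^{1-H'}/\mu=o(1).
\end{equation}
If $X_{t_k'}$ lies in a track $I_\jj$ of level $k$, put $x_0=(X_{t_k'}-z_\jj)/d_k$. Otherwise put $x_0=0$. Let $x^*$ be a point of $4\mathbb Z+2-\ell^{-2}$ nearest to $x_0$, and let
$$E_k=\Big\{\Big|x_0-x^*+\ell^{-2}\int_0^{r_1/2}e^{-r}d\bar Y_r\Big|\le e^{-r_1/2}\Big\}.$$
Write $W$ as a moving average of a Brownian motion \cite{MVN}, and condition on $\theta$ and on that Brownian motion up to time $t_k'$. Then $x_0-x^*$ is fixed, and the integral is Gaussian with variance proportional to
$$\frac{\lambda^{2-2H}}{\mu^2}\int_0^{r_1/2}\Big(\int_s^{r_1/2}e^{-r}(r-s)^{H-3/2}dr\Big)^2ds .$$
This is at least a constant times $\mu^{-2}$. Hence $\Pb(E_k)=O(\mu\ell^2e^{-\ell^2/2})$. The event $E^*=E\cup\bigcup_kE_k$ thus has probability smaller than every power of $1/\mu$.

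In Steps 4 and 5 we work outside $E^*$. We show by induction that for each $k<n$ there is a word $\jj$ of length $k$ such that:
\begin{itemize}
\item[(i)] $-\mu\ell^2/\lambda\le(X_{t_k}-z_\jj)/\sigma_k\le0$;
\item[(ii)] on $I_\jj$, only the terms indexed by $\jj$ and its extensions can be nonzero; on $[z_\jj-\sigma_k,z_\jj]$, we have $\bar a=0$ and $0\le a_0(x)\le\lambda(z_\jj-x)$;
\item[(iii)] $\widehat y_i=y_i+o(1)$ for $i\le k$.
\end{itemize}
On $[0,T_0]$ the solution without drift is $O(\mu)$. So $X$ stays to the left of $z_\emptyset$, where the drift vanishes, and (i)--(iii) hold for $k=0$.

\medskip\noindent\emph{Step 4: the run along a track.}
Let $\xi_t=(X_{t_k+t}-z_\jj)/\sigma_k$ for $0\le t\le\Delta-\delta$, and stop it for now when it leaves $[-1,4\mu\Delta]$. By (ii), the drift $a_1(X)/\sigma_k$ lies in $[0,\lambda|\xi|]$ when $\xi\le0$. It equals $F_\jj\chi(\xi/\mu)+O(1/\mu)$ when $\xi\ge0$. Also
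$$|Y_{t_k+t}-Y_{t_k}|\le\ell\lambda^{-H'}(1+\lambda t)\le\tfrac14\mu\,(t+1/\lambda).$$
With (i), these facts give $\xi_t\ge\mu t/2-2\mu\ell^2/\lambda$.

Thus $\xi_t<0$ is possible only for $t\le4\ell^2/\lambda$, and at such times $|a_1(X)|/\sigma_k\le2\mu\ell^2$. These times contribute $O(\mu^2\ell^6/\lambda)=o(1)$ to the integral of $a_1^2(X)/\sigma_k^2$, and $o(1)$ to that of $|a_1(X)|/\sigma_k$. It follows that $\xi_t=\mu t+O(\ell)$, so the stopping never occurs and $\chi(\xi_t/\mu)=\chi(t)+o(1)$.

By (iii), $F_\jj=F_k(y_1,\dots,y_k)+o(1)$. Hence
\begin{equation}\label{stage}
\sup|v-u|=o(1),\qquad\int a_0^2(X)/\sigma^2\,dt=o(1)
\end{equation}
on $(t_k,t_k')$. Since $\mu\delta+\ell\delta^{H'}=o(1)$, we also obtain
\begin{equation}\label{end}
\xi_{\Delta-\delta}=\mu\Delta+F_\jj\int\chi+y_{k+1}+o(1).
\end{equation}

\medskip\noindent\emph{Step 5: sorting.}
The process $x_r=(X_{t_k'+r/\lambda}-z_\jj)/d_k$, $0\le r\le r_3$, solves
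$$dx_r=A(x_r)\,dr+g(r)(dr+d\bar Y_r),\qquad A(x)=\frac{a_1(z_\jj+d_kx)}{\lambda d_k}.$$
By \eqref{end}, the region $|x-x_0|\le\ell^3$ corresponds to $\xi=\mu\Delta+O(\ell)$. It lies inside $I_\jj$, beyond the support of the term of $\bar a$ indexed by $\jj$. In this region $A=\alpha+O(1/\mu)$, and $A=\alpha$ exactly outside $4\mathbb Z+[0,2/\mu]$. In particular $|A|\le2$ there. The function $g$ has integral and variation $O(1)$, so \eqref{noise} gives $x_r-x_0=O(\ell^2)$, and the region is never left. We follow $x$ through the three phases of $g$.

\emph{Capture, $0\le r\le r_1$.} For $|x-x^*|\le1/2$ we have $A(x)+\ell^{-2}=x-x^*$. If $x_r$ stayed in this interval up to time $r_1/2$, then
$$x_{r_1/2}-x^*=e^{r_1/2}\Big(x_0-x^*+\ell^{-2}\int_0^{r_1/2}e^{-r}d\bar Y_r\Big),$$
and $E_k$ would occur. So at some time before $r_1/2$, the process is within $3/2+\ell^{-2}$ of a point of $4\mathbb Z$, which we write as $4(j-1)$.

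The function $\widetilde x=x-\ell^{-2}\bar Y$ satisfies $\widetilde x'=\alpha(\widetilde x)+o(1)$. At distances between $0.01$ and $1.6$ from $4(j-1)$, the field $\alpha$ points towards that point and has size at least $0.01$. Hence $\widetilde x$ comes within $0.01$ of it in a bounded time and stays there. Therefore $|x_{r_1}-4(j-1)|\le0.02$.

\emph{Shift, $r_1\le r\le r_2$.} The process moves by $7/2$, with an error of at most $0.07+o(1)$. Thus $x_{r_2}-4j\in[-0.6,-0.4]$.

\emph{Contraction, $r_2\le r\le r_3$.} On $[4j-1,4j]$ we have $A(x)=4j-x$. While the process is in this interval,
$$x_r-4j=e^{-(r-r_2)}\Big(x_{r_2}-4j+\ell^{-2}\big(r-r_2+\bar Y_r-\bar Y_{r_2}\big)\Big).$$
Since $r_3-r_2=O(\ell)$, the bracket stays in $[-0.7,-0.3]$. So the formula holds up to time $r_3$.

We now check the induction step for the word $\jj j$. The last formula gives $-d_k/(\mu\lambda)\le X_{t_{k+1}}-z_{\jj j}\le0$. This is (i), because $d_k/(\mu\lambda\sigma_{k+1})=\mu\ell^2/\lambda$. Next, $4j/(\mu\lambda)=\xi_{\Delta-\delta}+o(1)$. By \eqref{end} and \eqref{decode}, this gives $0<j<m$ and (iii). Finally, (ii) follows from the description of $A$, because $\sigma_{k+1}\le d_k$ and $\alpha_\mu$ vanishes on the subtracks.

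In all three phases,
$$|a_1(X)|/\sigma=\mu|A(x_r)|/g(r)\le2\mu\ell^2 .$$
So the energy spent on $[t_k',t_{k+1}]$ is $O(\mu^2\ell^6/\lambda)=o(1)$. On this interval $u=0$. In the first two phases $\bar a(X)=O(\sigma_{k+1})$, so $v=O(1/(\mu\lambda))$. In the third phase $v=0$. Thus \eqref{stage} holds on $[t_k',t_{k+1}]$ too.

\medskip\noindent\emph{Step 6: conclusion.}
Outside $E^*$, \eqref{stage} holds on all of $[0,T]$. On $E^*$, the ratio $|a_1(X)|/\sigma$ is bounded by a fixed power of $\mu$. By Step 3, the expectations in \eqref{im1} therefore tend to zero.

Outside $E^*$, on each interval in $(T_0,T]$ where $\sigma$ is constant, the Lipschitz bound on $\bar a$ gives, for $s<t$,
$$|v_t-v_s|\le O(1/\mu)\Big(\int_s^t\frac{|a_1(X)|}\sigma+\mu(t-s)+|Y_t-Y_s|\Big)=O\big((t-s)^{1/2}\big).$$
There are $3n$ such intervals, and $v=0$ elsewhere. Lemma \ref{L:interp} and \eqref{stage} give $\norm{v-u}_\Hc=o(1)$. So the expectation in \eqref{im2} tends to zero as well.

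It remains to smooth $\sigma$. Fix $\mu$ large. Choose smooth positive functions $\sigma^{(i)}$ that extend the given function on $[0,T_0]$ and converge to $\sigma$ almost everywhere, with $\sigma^{(i)}$, $1/\sigma^{(i)}$ and their total variations uniformly bounded. By integration by parts, the paths $\int_0^\cdot\sigma^{(i)}dY$ are bounded in $H'$-H\"older norm and converge uniformly to $\int_0^\cdot\sigma\,dY$. By Gronwall's lemma, the solutions of \eqref{one} have the same two properties. The expectations in \eqref{im1} then converge by bounded convergence. By Lemma \ref{L:interp}, the corresponding processes $v$ have finite $\Hc$-norm and converge in that norm almost surely. A large $i$ completes the proof.
\end{proof}

\subsection{Lower bounds and the minimax rate}\label{S33}

The first bound is the classical deconvolution argument \cite{Fan91}. We include it because we need uniformity in the noise level.

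\begin{proposition}\label{P:noise}
Let $\beta>0$. For every design with $b=\sigma$, we have $\Rc_{\sigma,\sigma}(N,T,M)\gtrsim\rho(h_1)^{2\beta}$. This holds even if it is known that $a=0$.
\end{proposition}

\begin{proof}
For $a=0$, observing $X^i$ amounts to observing $Y^i_t=\phi_it+W^i_t$. By Girsanov's theorem, $w_T^{-1}\int_0^Tk_H(T,s)dY^i_s$ is sufficient. It equals $\phi_i$ plus an independent centered Gaussian variable of variance $\varsigma_0^2=1/w_T\asymp\varepsilon^2\le1$.

By Lemma \ref{L:calib}, choose $h\le1$ with $h\asymp\rho(h_1)$ and $Nh^{2\beta+1}e^{-\varsigma_0^2/h^2}\le1$. Let $f_\emptyset\in\mathcal N(\beta,L/2)$ be a Cauchy density with a large scale. Let $\psi$ be the Meyer wavelet. It is a real Schwartz function with orthonormal integer translates, and $\psi^*$ is supported in $2\le|\omega|\le9$. For $J\subset\{1,\dots,\lfloor1/h\rfloor\}$, put
$$f_J(x)=f_\emptyset(x)+\kappa h^\beta\sum_{j\in J}\psi(x/h-j).$$
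The sum has integral zero, and its absolute value is $\lesssim(1+x^2)^{-1}$. So for a small constant $\kappa$, $f_J$ is a density with $f_J\ge f_\emptyset/2$. It belongs to $\mathcal N(\beta,L)$ by \eqref{N2}.

Write $\varphi_s$ for the centered Gaussian density of variance $s^2$. Then $f_J*\varphi_{\varsigma_0}(x)\gtrsim(1+x^2)^{-1}$. If $J$ and $J'$ differ in one element, the $\chi^2$-divergence between the laws of one observation is therefore
$$\lesssim\kappa^2h^{2\beta+1}\int(1+y^2)\,(\psi*\varphi_{\varsigma_0/h})^2(y)\,dy\lesssim\kappa^2h^{2\beta+1}e^{-\varsigma_0^2/h^2}\le\kappa^2/N .$$
The middle inequality follows from Plancherel's identity and the support of $\psi^*$. For small $\kappa$, Assouad's lemma \cite[Theorem 2.12]{Tsy} gives a risk $\gtrsim\lfloor1/h\rfloor h^{2\beta+1}\gtrsim h^{2\beta}$.
\end{proof}

\begin{proposition}\label{P:drift}
Let $\beta>0$ and $T>T_0$. Suppose either that $T_0=0$, or that $T_0\ge1$, $N\eta^2T_0^2\le1$, and a smooth positive function $\sigma$ is given on $[0,T_0]$. Then $\sigma$ has a smooth positive extension to $[0,T]$ such that
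$$\Rc_{\sigma,\sigma}(N,T,M)\gtrsim\rho(h_2)^{2\beta}.$$
\end{proposition}

\begin{proof}
\emph{Two densities.} Let $f_0$ be the centered Gaussian density of variance $V\ge1$, with $V$ a constant so large that $f_0\in\mathcal N(\beta,L/2)$. Put $\tau_t=(V^{-1}+w_t)^{-1}$, so that $d\tau=-\tau^2dw$ and $\tau_T\gtrsim\varepsilon^2$. By Lemma \ref{L:calib}, choose $h\le1$ with $h\asymp\rho(h_2)$ and $h^{\beta+1}e^{-\tau_T/(4h^2)}\le\eta$. For a small constant $\kappa\le1/2$, set
$$f_1(x)=f_0(x)\big(1+\kappa h^\beta\sin(x/h)\big),\qquad\Gamma=\kappa h^{\beta+1}e^{-\tau_T/(4h^2)}\le\kappa\eta .$$
Then $f_1$ is a density, $f_0\le2f_1$, and $f_1\in\mathcal N(\beta,L)$ by \eqref{N2}. Moreover
\begin{equation}\label{sep}
\norm{f_1-f_0}^2=\tfrac12\kappa^2h^{2\beta}\norm{f_0}^2\big(1-e^{-V/h^2}\big)\gtrsim\kappa^2h^{2\beta}.
\end{equation}

\emph{The filter.} Let $\theta$ have density $f_1$, and let $Y_t=\theta t+W_t$. The process $S_t=\int_0^tk_H(t,s)dY_s=\theta w_t+\widetilde W_t$ generates the same filtration as $Y$. The conditional density of $\theta$ at time $t$ is proportional to $e^{xS_t-x^2w_t/2}f_1(x)$. A Gaussian integration shows that its mean is $\tau_tS_t+\zeta_t(S_t)$, where
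$$\zeta_t(s)=\partial_s\log\Big(1+\kappa h^\beta e^{-\tau_t/(2h^2)}\sin(\tau_ts/h)\Big).$$
By the innovation theorem \cite[Chapter 7]{LS}, applied in the clock $w$,
\begin{equation}\label{innov}
dS_t=\big(\tau_tS_t+\zeta_t(S_t)\big)dw_t+dB_t,
\end{equation}
where $B$ is a continuous martingale for the filtration of $Y$, with bracket $w$. If $\theta$ has density $f_0$ instead, \eqref{innov} holds without the term $\zeta$.

Differentiating, we find
$$|\zeta_t|\le2\kappa h^\beta\,\frac{\tau_t}h\,e^{-\tau_t/(2h^2)},\qquad|\zeta_t'|\le4\kappa h^\beta\,\frac{\tau_t^2}{h^2}\,e^{-\tau_t/(2h^2)} .$$
Using $\tau_t\ge\tau_T$ and the substitution $dw=-d\tau/\tau^2$, we obtain
\begin{equation}\label{zeta}
\norm{\zeta_t}_\infty\lesssim\Gamma,\qquad\int_0^T\tau_t\norm{\zeta_t}_\infty dw_t\lesssim\Gamma,\qquad\int_0^T\norm{\zeta_t'}_\infty^2dw_t\lesssim\Gamma^2 .
\end{equation}

\emph{A control that cancels $\zeta$.} For $t>T_0$, let $\widehat S_t=\int_{T_0}^tk_H(t,s)dY_s$ and $\widehat\zeta_t=\zeta_t(\widehat S_t)$. For $t\le T_0$, let $\widehat\zeta_t=0$. Define
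$$D_t=-\frac1{\tau_t}\int_0^t\tau_s\widehat\zeta_s\,dw_s,\qquad q_t=\tau_tD_t-\widehat\zeta_t,\qquad u=\Pi q .$$
Since $d(1/\tau)=dw$, we have $dD=q\,dw$. By \eqref{zeta}, $q$ and $u$ are controls bounded by a constant times $\Gamma$.

If $T_0=0$, then $\widehat\zeta=\zeta(S)$. If $T_0\ge1$ and $t>T_0$, then $S_t-\widehat S_t=\int_0^{T_0}k_H(t,s)dY_s$ and $0\le k_H(t,s)\le k_H(T_0,s)$. The covariance kernel of $dY$ is positive, so
$$\E(S_t-\widehat S_t)^2\le\E S_{T_0}^2=w_{T_0}+Vw_{T_0}^2\lesssim T_0^2 .$$
In both cases, \eqref{zeta} gives
\begin{equation}\label{resid}
N\,\E\int_0^T\big(\zeta_t(S_t)-\widehat\zeta_t\big)^2dw_t\lesssim N\Gamma^2T_0^2\le\kappa^2 .
\end{equation}

\emph{The two hypotheses.} Apply Theorem \ref{T:imitate} to $\theta$ and $u$, with $\gamma$ to be chosen small. It provides $\mu,\sigma,a_0,a_1$ and $v$. For $i=0,1$, hypothesis $i$ says that the density is $f_i(\cdot-\mu)$ and the drift is $a_i$. Both hypotheses use the same design $b=\sigma$.

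Under hypothesis $1$, by \eqref{im1},
$$\big(\E\norm{a_1(X)/\sigma}^4\big)^{1/4}\lesssim\sqrt T\,\Gamma+\gamma^{1/4}\le\kappa M^{1/4}+\gamma^{1/4}.$$
Under hypothesis $0$, $\E\norm{a_0(X)/\sigma}^4\le2\gamma$, because $f_0\le2f_1$. So both hypotheses satisfy \textbf{A}$_2$ when $\kappa$ and $\gamma$ are small.

Define a deterministic map $\Lambda$ on continuous paths as follows. Given a path $B$, solve $dS=\tau S\,dw+dB$ with $S_0=0$, form $\int_0^\cdot K_H(\cdot,s)dS_s$, and use it in place of $Y$ in \eqref{one} with drift $a_0$. Under hypothesis $0$, the observed path has the law of $\Lambda(B)$.

Under hypothesis $1$, the observed path solves \eqref{one} with drift $a_0$ and with $Y+\int_0^\cdot v\,dt$ in place of $Y$. Write $v=\Pi q'$, and put $D'=\int_0^\cdot q'dw$ and $S'=S+D'$. By \eqref{Pi}, $Y_t+\int_0^tv=\int_0^tK_H(t,s)dS'_s$. By \eqref{innov},
$$dS'=\tau S'dw+dB+\Xi\,dw,\qquad\Xi=\big(\zeta(S)-\widehat\zeta\big)+(q'-q)-\tau(D'-D).$$
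So the observed path is $\Lambda(B+\int_0^\cdot\Xi\,dw)$, and $\Xi$ is progressively measurable for the filtration of $Y$.

The last two terms of $\Xi$ have $L^2(dw)$-norm at most $(1+Vw_T)\norm{v-u}_\Hc$. Fix the constant $\kappa$ small in \eqref{resid}. Then choose $\gamma$ in \eqref{im2}, depending on $N$, $T$ and $M$, so small that
$$N\,\E\big(1\wedge\norm\Xi_{L^2(dw)}^2\big)\le1/4 .$$
By Lemma \ref{L:girs}, the laws of the $N$ trajectories under the two hypotheses are within total variation distance $1/2$. Le Cam's two-point bound \cite[Theorem 2.2]{Tsy} and \eqref{sep} complete the proof.
\end{proof}

\begin{theorem}\label{T:rate}
Let $H\in(1/2,1)$ and $\beta>1/6$. For all $N\ge1$, $T\ge1$ and $0<M\le T^2$,
$$\Rc(N,T,M)\asymp N^{-\frac{2\beta}{2\beta+1}}+\Big(\frac M{T^2}\Big)^{\frac\beta{2\beta+2}}+\Big(\frac{T^{2H-2}}{\log(e+T^{H-1}/h_0)}\Big)^\beta .$$
The lower bound holds for every $\beta>0$, and it is achieved with a smooth positive design $b=\sigma$, which may depend on $(N,T,M)$.
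\end{theorem}

\begin{proof}
The right-hand side is of order $\rho(h_0)^{2\beta}$. The upper bound is Proposition \ref{P:upper}. For the lower bound, use Proposition \ref{P:noise} if $h_0=h_1$, and Proposition \ref{P:drift} with $T_0=0$ if $h_0=h_2$.
\end{proof}

\begin{corollary}\label{C:threshold}
Fix $\beta>1/6$ and $M>0$, and let $T=T(N)\to\infty$. Then $\Rc(N,T,M)=O(N^{-2\beta/(2\beta+1)})$ if and only if \eqref{threshold} holds, with some positive constant, for all large $N$.
\end{corollary}

\begin{proof}
The function $y/\sqrt{\log(e+y)}$ tends to infinity with $y$. Hence $\rho(h_0)=O(h_1)$ if and only if $h_2=O(h_1)$ and $\varepsilon=O(h_1)$. These two conditions together are \eqref{threshold}.
\end{proof}

\begin{remark}\label{R:source}
The proof of \cite[Proposition 3.1]{EEF} bounds the variance of $G_i$ by a multiple of $T^{H-2}$, whereas it equals $T^{2H-2}$ when $b=\sigma$. After this correction, the argument of \cite{EEF} requires $T^{2-2H}\ge N^{(2\beta+3)/(2\beta+1)}$. For $H>(2\beta+2)/(2\beta+3)$, Proposition \ref{P:noise} shows that no estimator attains the rate of \cite[Corollary 3.3]{EEF} uniformly over $\mathcal N(\beta,L)$ at the horizon stated there, even for $a=0$ and $b=\sigma=1$.
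\end{remark}

The necessity of the exponent $2\beta+2$ does not rely on letting the design change with $N$.

\begin{theorem}\label{T:fixed}
Fix $H\in(1/2,1)$, $\beta>0$, $L>0$ and $M>0$. There exist a smooth positive function $\sigma$ on $\R_+$ and horizons $T_k\to\infty$ such that
\begin{equation}\label{fixed}
\Rc_{\sigma,\sigma}(N,T_k,M)\gtrsim(M/T_k^2)^{\beta/(2\beta+2)}\qquad\text{for all }k\text{ and all }N\le T_k/\log T_k .
\end{equation}
For this $\sigma$ and every sequence $T(N)=o(N^{(2\beta+2)/(2\beta+1)})$,
$$\limsup_{N\to\infty}N^{2\beta/(2\beta+1)}\,\Rc_{\sigma,\sigma}(N,T(N),M)=\infty .$$
\end{theorem}

\begin{proof}
Start with $\sigma=1$ on $[0,1]$ and $T_0=1$. For $k\ge1$, choose $T_k\ge\max\{3T_{k-1},\sqrt M\}$ with $\log T_k\ge\sqrt M\,T_{k-1}^2$. At the horizon $T_k$, the sample size $N=\lfloor T_k/\log T_k\rfloor$ satisfies $N\eta^2T_{k-1}^2\le1$. Proposition \ref{P:drift} extends $\sigma$ from $[0,T_{k-1}]$ to $[0,T_k]$ and gives \eqref{fixed} for this $N$, since $\rho(h_2)\ge h_2$. Smaller $N$ follow by monotonicity.

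Now fix $A>0$ and put $N_k=\lceil(AT_k)^{(2\beta+1)/(2\beta+2)}\rceil$. For large $k$ we have $N_k\le T_k/\log T_k$ and $T(N_k)\le T_k$. By \eqref{fixed} and monotonicity in $T$,
$$N_k^{2\beta/(2\beta+1)}\,\Rc_{\sigma,\sigma}(N_k,T(N_k),M)\gtrsim(A^2M)^{\beta/(2\beta+2)} .$$
As $A$ is arbitrary, the claim follows.
\end{proof}

\section{Examples}\label{S4}

If $a$ is known, then $R_i$ can be subtracted from $\widehat\phi_i$, and \eqref{upper} holds with $\eta=0$. Proposition \ref{P:noise} then shows that the shortest horizon is of order $N^{1/((1-H)(2\beta+1))}$. So, in the worst case over designs, ignorance of the drift lengthens the required horizon exactly when $H<(2\beta+1)/(2\beta+2)$. For $\beta=2$ and fixed $M$, the exponents of $N$ in the horizon are as follows.
\begin{center}
\begin{tabular}{lccc}
 & $H=0.6$ & $H=0.75$ & $H=0.9$\\ \hline
optimal, known drift & $1/2$ & $4/5$ & $2$\\
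optimal, unknown drift & $6/5$ & $6/5$ & $2$\\
stated in \cite{EEF} & $7/5$ & $7/5$ & $7/5$\\
\cite{EEF}, corrected as in Remark \ref{R:source} & $7/4$ & $14/5$ & $7$
\end{tabular}
\end{center}

The next example shows that Theorem \ref{T:imitate} does not extend to Brownian noise.

\begin{proposition}\label{P:BM}
Let $H=1/2$, $\theta=0$ and $T=3$. Let $\Psi(W)=\operatorname{sign}\big(W_1(W_2-W_1)\big)$ and $u_t=\Psi(W)1_{t>2}$. For the solutions of \eqref{one},
$$\inf_{\mu,\sigma,a}\E\norm{a(X)/\sigma-u}^2>0,$$
where the infimum is over all $\mu$, all smooth positive $\sigma$ and all Lipschitz $a$.
\end{proposition}

\begin{proof}
Suppose that the expectation tends to zero along a sequence of coefficients. Then $\int_2^3a(X)/\sigma\,dt\to\Psi(W)$ in $L^2$. Condition on the past at time $2$. By the Markov property, there are functions $F$, which we may truncate to $[-1,1]$, such that $F(X_2)-\Psi(W)\to0$ in $L^2$.

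On $[0,2]$, put $Z=W+\int_0^\cdot a(X)/\sigma\,dt$. Then $X_2=\int_0^2\sigma(\mu\,dt+dZ)$, and $\Psi(Z)-\Psi(W)\to0$ in probability. By Lemma \ref{L:girs}, the law of $Z$ converges to Wiener measure in total variation. Hence
$$F\Big(\int_0^2\sigma(\mu\,dt+dW)\Big)-\Psi(W)\longrightarrow0\quad\text{in }L^2 .$$
The kernel in the second Wiener chaos of a function of one Wiener integral has rank at most one. That of $\Psi(W)$ is $\pi^{-1}\big(1_{[0,1]}\otimes1_{[1,2]}+1_{[1,2]}\otimes1_{[0,1]}\big)$, which has rank two. It cannot be an $L^2$-limit of kernels of rank at most one.
\end{proof}

\section{Concluding remarks}\label{S5}

For $H>1/2$ and $\beta>1/6$, we have found the best risk bound that depends on the coefficients only through the constants in \textbf{A}$_1$ and \textbf{A}$_2$. It is attained by a deconvolution estimator built on the statistics $\widehat\phi_i$ of \cite{EEF}. Thus, in the worst case over designs, no attempt to learn the drift from the trajectories can improve the rate. Since $M$ may grow with $T$, the result also covers weaker energy conditions such as $M=T^{2-\delta}\log T$.

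The lower bound uses three freedoms left by these assumptions. The function $\sigma$ may vary over many scales, the Nikol'ski class is invariant under translation, and the Lipschitz constant of $a$ is not bounded. We have not determined the rate when one of these freedoms is removed, in particular for $b=\sigma=1$. The upper bound for $\beta\le1/6$ and the rate for $H\le1/2$ are also not settled here.

\section*{Appendix A.}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{lemma}\label{L:interp}
Let $g$ be a bounded measurable function on $[0,T]$, extended by zero, and put $[g]=\sup_{t\ne0}|t|^{-1/2}\norm{g(\cdot+t)-g}$. For $H\in(1/2,1)$,
$$\norm g_\Hc\lesssim\norm g^{2-2H}[g]^{2H-1}.$$
Moreover, $[g_1g_2]\le\norm{g_1}_\infty[g_2]+\norm{g_2}_\infty[g_1]$. The quantity $[g]$ is bounded in terms of $\norm g_\infty$ and the total variation of $g$. If $g$ is piecewise $\frac12$-H\"older, $[g]$ is also bounded in terms of $T$, $\norm g_\infty$, the number of pieces and the H\"older constant.
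\end{lemma}

\begin{proof}
The Cameron--Martin norm $\norm g_\Hc$ is the supremum of $\int\psi g$ over step functions $\psi$ on $[0,T]$ with $\E(\int\psi\,dW)^2\le1$. This variance is a constant times $\int|\psi^*|^2|\omega|^{1-2H}d\omega$. By Plancherel's identity and the Cauchy--Schwarz inequality,
$$\norm g_\Hc^2\lesssim\int|g^*|^2|\omega|^{2H-1}d\omega\asymp\int\frac{\norm{g(\cdot+t)-g}^2}{|t|^{2H}}\,dt\le\int\frac{\min\{4\norm g^2,[g]^2|t|\}}{|t|^{2H}}\,dt .$$
Splitting the last integral at $|t|=\norm g^2/[g]^2$ proves the first claim.

The product rule follows from the triangle inequality. If the extended function has total variation $V$, then $\norm{g(\cdot+t)-g}^2\le2\norm g_\infty V|t|$. In the piecewise H\"older case, treat separately the points within distance $|t|$ of an endpoint of a piece.
\end{proof}

\begin{lemma}\label{L:girs}
Let $B$ be a continuous martingale on $[0,T]$ with $B_0=0$ and deterministic bracket $w$. Let $\Xi$ be progressively measurable with $I=\int_0^T\Xi^2dw<\infty$ a.s., and put $x=N\,\E(1\wedge I)$. The total variation distance between the laws of $N$ independent copies of $B+\int_0^\cdot\Xi\,dw$ and of $N$ independent copies of $B$ is at most $x+\sqrt x/2$.
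\end{lemma}

\begin{proof}
Set $\Xi$ to zero after $\int_0^t\Xi^2dw$ reaches $1$. This changes one of the $N$ paths with probability at most $N\,\Pb(I\ge1)\le x$. For the stopped process, Novikov's condition holds. By Girsanov's theorem, the Kullback--Leibler divergence between the two $N$-fold laws is then at most $x/2$. Pinsker's inequality completes the proof.
\end{proof}

\begin{lemma}\label{L:calib}
Let $\kappa,s>0$ and $c=\min\{1,\sqrt{\kappa/s}\}$. For $0<x\le1$, the number $h=c\rho(x)$ satisfies $h\le1$ and $h^se^{-\kappa\varepsilon^2/h^2}\le x^s$.
\end{lemma}

\begin{proof}
We have $h\le1$ because $x\le1$ and $\varepsilon\le1$. If $h\le x$, the second claim is clear. Otherwise $\rho(x)=\varepsilon/\sqrt{\log(e+\varepsilon/x)}$, so $h/x\le\varepsilon/x$ and
$$e^{-\kappa\varepsilon^2/h^2}=(e+\varepsilon/x)^{-\kappa/c^2}\le(\varepsilon/x)^{-s}.\qedhere$$
\end{proof}

\end{document}
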